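# The Sharp Local Rate of a Mixed Conjugate Gradient Method in Terms of the Mean Line Search Error

Claude

*Autonomous unpublished manuscript*

Yang and Cao proved that $\liminf\|g_k\|=0$ for a mixed conjugate gradient method with the Wolfe line search. Suppose that the iterates approach a compact set of local minimizers near which the Hessian is Lipschitz and the Polyak–Łojasiewicz inequality holds. We show that they then converge linearly to a single point, for all Wolfe steps. A run that stays close enough to this set gains each digit in $O(\sqrt\kappa+\kappa\eta^{1/3})$ iterations on average, where $\kappa$ is the local condition number and $\eta$ is the mean relative line search error. Quadratic examples attain this order when the sufficient decrease constant is below $1/2$. Without the restart test, the upper bound improves to $O(\sqrt\kappa+\kappa\eta)$.

## 1. Introduction

We study how fast conjugate gradient methods solve the problem

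$$\min f(x),\quad x\in\mathbb R^n,\tag{1.1}$$

where $f$ has a continuous gradient $g$. With $g_k=g(x_k)$, such a method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.2}$$

Two classical extensions of the linear method of Hestenes and Stiefel [1] are those of Fletcher and Reeves [2] (FR) and Dai and Yuan [3] (DY):

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.\tag{1.3}$$

Here $\|\cdot\|$ is the Euclidean norm. We fix $0<\delta<\sigma<1$ and require the step $\alpha_k>0$ to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.4}$$

Yang and Cao [4] introduced, for $\mu\ge1$, the mixed parameter

$$\beta_k^*=\begin{cases}\beta_k^{\rm new},&\text{if }\|g_k\|^2\ge|g_k^Tg_{k-1}|,\\0,&\text{otherwise,}\end{cases}\qquad \beta_k^{\rm new}=\frac{\|g_k\|^2}{\mu|g_k^Td_{k-1}|+d_{k-1}^T(g_k-g_{k-1})}.\tag{1.5}$$

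The switch is Powell's restart test [5] with threshold one. Their main theorem gives $\liminf\|g_k\|=0$ when $f$ is bounded below and $g$ is Lipschitz. Dai and Yuan [6] reach the same conclusion whenever $-\frac{1-\sigma}{1+\sigma}\le\beta_k/\beta_k^{\rm DY}\le1$. Neither theorem gives convergence of the iterates or a rate.

Rates are known for other methods. Cohen [7] proved $n$-step quadratic convergence with periodic restarts and exact searches, and Lenard [8] allowed suitably restricted search errors. These results depend on the dimension through the restart period.

Hager and Zhang [9] gave a method whose directions satisfy an angle condition on strongly convex functions under Wolfe searches. Neumaier, Kimiaei, and Azmi [10] obtained linear convergence to a strong local minimizer for a method with its own line search and restart rule. Das Gupta et al. [11] derived nonasymptotic bounds for the FR and Polak–Ribière–Polyak methods with exact searches on smooth strongly convex functions. Their bounds do not improve on steepest descent.

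Karimi and Vavasis [12] derived the $\sqrt\kappa$ rate of the linear method directly from its recurrences. They obtained that rate on smooth strongly convex functions by switching to geometric descent or accelerated gradient steps when necessary [12, 13].

We determine the rate of the unmodified method (1.5) as a function of the accuracy of its searches. The relative error of the $k$th search is

$$e_k=\frac{g_{k+1}^Td_k}{-g_k^Td_k}.\tag{1.6}$$

On a strictly convex quadratic, the step taken is $1+e_k$ times the exact step. Let $\eta$ be the mean of $|e_k|$.

Suppose that the iterates approach a compact set of local minimizers near which the Hessian is Lipschitz and the Polyak–Łojasiewicz inequality holds. These hypotheses are additional to those of [4], but they require neither convexity nor isolated minimizers. We prove linear convergence for every $\mu>0$ and all Wolfe steps. For runs that stay sufficiently close to this set, we prove

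$$f(x_{N+1})-f^*\le2\,(f(x_1)-f^*)\exp\Big(-\frac{cN}{\sqrt\kappa+\kappa\eta^{1/3}}\Big),\tag{1.7}$$

where $c$ depends only on $\delta,\sigma,\mu$. For $\delta<1/2$ we give matching examples. Thus the mean error guarantees the order $\sqrt\kappa$ exactly when $\eta=O(\kappa^{-3/2})$. If the restart test is deleted, $\eta=O(\kappa^{-1/2})$ suffices. We know of no earlier bound of the form (1.7), even for quadratics.

The proof follows the defects in two identities of the linear method [1], in the spirit of Paige's analysis of the Lanczos process [14]. The term $\mu|g_k^Td_{k-1}|$ damps both defects in proportion to the search error that creates them.

Section 2 states the algorithm and proves the upper bounds. Section 3 extends them to more general parameters. Section 4 constructs the examples.

## 2. The Mixed Algorithm and Convergence Analysis

**Algorithm 2.1** (see [4]).

*Step 1.* Choose $x_1$ and $\mu>0$. Put $d_1=-g_1$ and $k=1$.

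*Step 2.* Stop if $g_k=0$.

*Step 3.* Take any $\alpha_k>0$ satisfying (1.4), and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 4.* Put $d_{k+1}=-g_{k+1}+\beta^*_{k+1}d_k$, increase $k$ by one, and return to Step 2.

We consider runs that do not stop, and call $k$ a *restart* if $\beta_k=0$. The assumptions are as follows.

**H 2.1.** The function $f$ equals a constant $f^*$ on a nonempty compact set $X$. On an open neighborhood $\Omega$ of $X$ it has a Lipschitz Hessian $H$, and for some $0<m\le L$,

$$\|H(x)\|\le L,\qquad 0\le2m(f(x)-f^*)\le\|g(x)\|^2\qquad(x\in\Omega).\tag{2.1}$$

**H 2.2.** $\operatorname{dist}(x_k,X)\to0$.

Put $\kappa=L/m$. For example, if $f$ is $C^3$, then H 2.1 holds at any local minimizer with positive definite Hessian, with $\kappa$ arbitrarily close to the condition number of that Hessian. Corollary 2.6 gives conditions under which H 2.2 is automatic.

Up to and including Lemma 2.8, the only property of $\beta_k$ that we use is

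$$0\le\beta_k\le\beta_k^{\rm new}.\tag{2.2}$$

Write $F(x)=2(f(x)-f^*)$ and

$$F_k=F(x_k),\quad D_k=F_k-F_{k+1},\quad G_k=\|g_k\|^2,\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k.$$

When treating a single step, we drop the index $k$ and use a prime for $k+1$.

The letters $C,c$ denote positive constants depending only on $\delta,\sigma,\mu$. The letter $K$ and the constants in $O(\cdot)$ within proofs may also depend on the data in H 2.1. All of them may change from line to line.

**Lemma 2.2.** *We have $g_k^Td_k<0$ for all $k$. The vectors $p_k=d_k/(-g_k^Td_k)$ satisfy*

$$p_{k+1}=\rho_kp_k-(1+\rho_ke_k)\frac{g_{k+1}}{G_{k+1}},\qquad \|p_{k+1}\|^2=\rho_k^2\|p_k\|^2+\frac{1-\rho_k^2e_k^2}{G_{k+1}},\tag{2.3}$$

*where $0\le\rho_k\le1$, and $\gamma_k=1-\rho_k$ satisfies*

$$\mu\rho_k|e_k|\le\gamma_k.\tag{2.4}$$

*If $\beta_{k+1}=\beta_{k+1}^{\rm new}$, then $\gamma_k\le\mu|e_k|$. If $\beta_{k+1}=0$, then $\gamma_k=1$.*

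*Proof.* Suppose that $g^Td<0$, as is true for $k=1$. Then $e\ge-\sigma$, so the denominator $(-g^Td)(1+e+\mu|e|)$ of $\beta_{k+1}^{\rm new}$ is positive. Write $\beta_{k+1}=\lambda\beta_{k+1}^{\rm new}$ with $0\le\lambda\le1$, and put $q=1+(1-\lambda)e+\mu|e|\ge1-\sigma$. Then

$$d'=-g'+\frac{\lambda G'p}{1+e+\mu|e|},\qquad -g'^Td'=\frac{qG'}{1+e+\mu|e|}>0.$$

Division gives the first formula in (2.3), with

$$\rho=\frac\lambda q,\qquad\gamma=\frac{(1-\lambda)(1+e)+\mu|e|}{q}.\tag{2.5}$$

This implies all the assertions about $\rho$ and $\gamma$. The norm formula follows from the orthogonal decomposition $p'=\rho(p-eg'/G')-g'/G'$. □

With $a_k=-g_k^Ts_k>0$, the Wolfe conditions give

$$s_k=a_kp_k,\qquad D_k\ge2\delta a_k,\qquad s_k^Ty_k=(1+e_k)a_k\ge(1-\sigma)a_k.\tag{2.6}$$

Since minimizers need not be isolated, we need a substitute for $x-x^*$. Put $\varphi(t)=1/\max\{t,m\}$ and $z(x)=\varphi(H(x))g(x)$, where $\varphi$ acts on eigenvalues.

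The map $A\mapsto\varphi(A)$ is Lipschitz on symmetric matrices in the Frobenius norm. Indeed, if $Au=tu$ and $Bv=t'v$, then $u^T(\varphi(A)-\varphi(B))v=(\varphi(t)-\varphi(t'))u^Tv$, while $u^T(A-B)v=(t-t')u^Tv$.

The geometric facts at the start of the next proof are standard [15, 16].

**Lemma 2.3.** *Under H 2.1, on a sufficiently small neighborhood $\Omega_0$ of $X$ the gradient is $L$-Lipschitz, and*

$$z^Tg=F+O(F^{3/2}),\quad0\le z^Tg\le2F,\quad\|z\|^2\le2F/m,\quad mF\le\|g\|^2\le2LF.\tag{2.7}$$

*Proof.* Choose $r>0$ so that all points within $2r$ of $X$ lie in $\Omega$. Take $\Omega_0$ within distance $r$ of $X$, and so small that $\sqrt{2F/m}\le\delta r$ and $\|g\|\le Lr/2$ on it. For two points at distance at most $r$, the Lipschitz bound follows from (2.1). For other pairs it follows from $\|g\|\le Lr/2$.

Along the flow $\dot x=-g(x)$ we have $\dot F\le-2mF$ and, while $F>0$, $\frac d{dt}\sqrt F\le-\sqrt m\|\dot x\|$. Hence the trajectory from $x\in\Omega_0$ stays in $\Omega$ and tends to a point $\bar x$ with $F(\bar x)=0$ and $\|x-\bar x\|\le\sqrt{F(x)/m}$.

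The point $\bar x$ is a local minimizer. Applying (2.1) along the eigenvectors of $\bar H=H(\bar x)$ shows that its spectrum lies in $\{0\}\cup[m,L]$. Therefore $\bar H\varphi(\bar H)\bar H=\bar H$. For $w=x-\bar x$ we have

$$g=\bar Hw+O(F),\qquad F=w^T\bar Hw+O(F^{3/2}),\qquad\varphi(H)=\varphi(\bar H)+O(\sqrt F).$$

This proves the first formula in (2.7). After shrinking $\Omega_0$, the others follow from (2.1) and the fact that the eigenvalues of $\varphi(H)$ lie in $[1/L,1/m]$. □

With $z_k=z(x_k)$, define

$$U_k=mF_k\|p_k\|^2,\qquad V_k=1+U_k+mz_k^Tp_k.$$

In the linear conjugate gradient method, $V_k=1$. In general, (2.7) gives $m|z_k^Tp_k|\le\sqrt{2U_k}\le1+U_k/2$. Hence $U_k\le2V_k$ when $x_k\in\Omega_0$.

**Lemma 2.4.** *Suppose that H 2.1 holds and $\Omega_0$ is sufficiently small. If $x_k,x_{k+1}\in\Omega_0$, then*

$$V_{k+1}\le\rho_kV_k+C_1\gamma_k+K\sqrt{F_k},\tag{2.8}$$

*where $C_1$ depends only on $\delta$ and $\mu$.*

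*Proof.* We first change the point and keep the direction. Put $\tilde V=1+mF'\|p\|^2+mz'^Tp$. We claim that

$$\tilde V-V\le C|e|\sqrt V+K(1+|e|)\sqrt F.\tag{2.9}$$

With $\xi=(z'-z)^Ts/\|s\|^2$, we have

$$\tilde V-V=m\|p\|^2(a\xi-D).$$

If $\xi\le2\delta$, this is nonpositive by (2.6).

Suppose that $\xi>2\delta$. Then $\|s\|\le\|z'-z\|/(2\delta)\le\sqrt{2F/m}/\delta$, so the step lies in $\Omega$. With $H=H(x_k)$,

$$y=Hs+O(\sqrt F\|s\|),\qquad z'-z=\varphi(H)Hs+O(\sqrt F\|s\|).$$

Since $t\varphi(t)=\min\{1,t/m\}$, it follows that

$$\xi\le1+K\sqrt F,\qquad 2\delta<\xi\le\frac{s^Ty}{m\|s\|^2}+K\sqrt F.$$

For small $\Omega_0$, the second inequality gives $\delta m\|s\|^2\le(1+e)a$. We thus have the two bounds

$$m\|s\|\|p\|\le2\sqrt V/\delta,\qquad m\|s\|\|p\|\le(1+e)/\delta.\tag{2.10}$$

The trapezoidal rule gives

$$D=(1-e)a+O(\|s\|^3).\tag{2.11}$$

Here $\|s\|^3\le K\sqrt F(1+e)a$. For small $\Omega_0$ we conclude that $a\xi-D\le a(2|e|+K\sqrt F)$, and so

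$$\tilde V-V\le m\|s\|\|p\|\,(2|e|+K\sqrt F).$$

Use the first bound of (2.10) for the term $2|e|$ and the second for the other term. This proves (2.9).

We now change the direction. By (2.3),

$$V'-1=\rho^2(\tilde V-1)+\rho\gamma\,mz'^Tp+\frac m{G'}\big[(1-\rho^2e^2)F'-(1+\rho e)z'^Tg'\big].$$

By (2.4) and (2.7), the last term is at most $2\gamma/\mu+K\sqrt F$, and $m|z'^Tp|\le2\sqrt V$. Using also (2.9), (2.4), and $1-\rho^2\le2\gamma$, we obtain

$$V'\le\rho^2V+C\rho\gamma\sqrt V+C\gamma+K\sqrt F.\tag{2.12}$$

Since $C\sqrt V\le V+C^2/4$ and $\rho^2+\rho\gamma=\rho$, this gives (2.8). □

**Theorem 2.5.** *Under H 2.1 and H 2.2, the angles between $d_k$ and $-g_k$ are bounded away from $\pi/2$. The values $f(x_k)$ converge Q-linearly to $f^*$, the iterates converge R-linearly to a point $x^*\in X$, and $g_k\to0$ R-linearly.*

*Proof.* Choose $k_0$ so that $x_k\in\Omega_0$ for all $k\ge k_0$. For these $k$, the inequality $(1-\sigma)a_k\le L\|s_k\|^2$ gives Zoutendijk's estimate [17]:

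$$a_k\ge\frac{1-\sigma}{L\|p_k\|^2},\qquad\text{and hence}\qquad D_k\ge\frac{\delta(1-\sigma)F_k}{\kappa V_k}.\tag{2.13}$$

Put $W_k=\max\{V_k,C_1\}$. By (2.8) and (2.13),

$$W_{k+1}\le W_k+K\sqrt{F_k}\le W_k\Big(1+\frac{KD_k}{\sqrt{F_k}}\Big)\le W_k\exp\big(2K(\sqrt{F_k}-\sqrt{F_{k+1}})\big).$$

The product telescopes, so $V_k\le W_{k_0}\exp(2K\sqrt{F_{k_0}})$. Now (2.13) gives Q-linear convergence of $F_k$, and (2.7) gives R-linear convergence of $g_k$.

The squared cosine of the angle is $1/(G_k\|p_k\|^2)\ge1/(4\kappa V_k)$. Finally, $\|s_k\|\le F_k\|p_k\|/(2\delta)$ is at most a constant times $\sqrt{F_k}$. Summing this geometrically decreasing bound proves the assertion about $x_k$. □

**Corollary 2.6.** *Let $f$ be $C^2$ and let $\{x:f(x)\le f(x_1)\}$ be compact. Suppose that every stationary point in this set is a global minimizer, and that H 2.1 holds with $X=\operatorname{argmin}f$. Then H 2.2 and the conclusions of Theorem 2.5 hold.*

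*Proof.* We first repeat the argument of [3, 4]. If $G_k$ were bounded away from zero, (2.3) would bound $\|p_k\|^2$ by a constant times $k$. The first estimate in (2.13), with a Lipschitz constant for the level set, would then give $\sum a_k=\infty$. This contradicts (2.6).

Thus some cluster point is stationary. Consequently $f(x_k)\downarrow f^*$, and compactness gives H 2.2. □

To obtain a rate with uniform constants, the effect of the early iterations must be small or must die out. We consider two cases, each with a starting index $k_1$.

**(a)** All iterates lie in a sufficiently small neighborhood of $X$, which depends only on $\delta,\sigma,\mu$ and the data in H 2.1. Here $k_1=1$.

**(b)** $\sum\gamma_k=\infty$. Here $k_1$ is any sufficiently large index.

In the setting of Corollary 2.6, case (a) holds whenever $f(x_1)-f^*$ is small enough. By (2.5), case (b) holds if $\sum|e_k|=\infty$ or if there are infinitely many restarts.

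From now on, $K$ may also depend on an upper bound for $V_{k_0}$, but not on $k_1$. In case (a) we take $k_0=1$. Then $V_1=1+m(F_1-z_1^Tg_1)/G_1\le2$, so $K$ is independent of the run. In both cases we may therefore assume that $K\sqrt{F_{k_1}}$ is as small as needed.

For $k\ge k_0$, the proof of Theorem 2.5 gives

$$\|p_k\|\le\frac K{\sqrt{F_k}},\qquad \|x_k-x^*\|+\|s_k\|+\sum_{l\ge k}\sqrt{F_l}\le K\sqrt{F_k}.\tag{2.14}$$

Put $A=H(x^*)$, a positive semidefinite matrix of norm at most $L$, and define

$$\omega_k=p_k^TAp_k,\qquad E_k=\omega_kG_k+g_k^TAp_k.$$

Note that $E_k=0$ whenever $d_k=-g_k$. In the linear method, the identity $E_k=0$ expresses the orthogonality of consecutive gradients.

**Lemma 2.7.** *Assume H 2.1, H 2.2, and (a) or (b). For $k\ge k_1$,*

$$|e_k|\le1,\qquad mF_k\|p_k\|^2\le C,\qquad\omega_kD_k\ge\delta(1-\sigma),\qquad G_k\le CLD_k,\tag{2.15}$$

$$|E_{k+1}|\le|E_k|+CL\gamma_k+K\sqrt{F_k},\tag{2.16}$$

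$$\omega_k|g_{k+1}^Tg_k|\le|E_k|+CL|e_k|+K\sqrt{F_k}.\tag{2.17}$$

*Proof.* Consider any $k\ge k_0$ with $F=F_k$ sufficiently small. By (2.14), formula (2.11) applies with remainder $O(F^{3/2})$. Also $a\ge F/K$ by (2.13). Hence $2\delta\le1-e+K\sqrt F$, which together with $e\ge-\sigma$ gives $|e|\le1$.

Next, $y=aAp+O(F)$. Taking the inner product with $p$ gives $a\omega=1+e+O(\sqrt F)\ge(1-\sigma)/2$. Therefore $\omega D\ge\delta(1-\sigma)$.

Put

$$B=\omega G,\qquad\tilde B=\omega G',\qquad h=g^TAp,\qquad\tilde h=g'^TAp.$$

Then $E=B+h$, $|h|\le\sqrt{LB}$, and $|\tilde h|\le\sqrt{L\tilde B}$. Since $\omega=O(1/F)$ and $h,\tilde h=O(1)$,

$$\omega g^Ty=(1+e)h+O(\sqrt F),\qquad\omega g'^Ty=(1+e)\tilde h+O(\sqrt F).$$

Consequently,

$$\omega g'^Tg=E+eh+O(\sqrt F),\qquad\tilde B-B=(1+e)(h+\tilde h)+O(\sqrt F).\tag{2.18}$$

For small $F$, the second relation gives $\tilde B-B\le2\sqrt L(\sqrt B+\sqrt{\tilde B})+L$. Hence $\sqrt{\tilde B}\le\sqrt B+3\sqrt L$.

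Put $J=1+E/L$. Since $E\ge B-\sqrt{LB}\ge(B-L)/2$, we have

$$J\ge\tfrac12,\qquad B\le2LJ,\qquad|h|+|\tilde h|\le CL\sqrt J.\tag{2.19}$$

Let $R=g'^TAg'/G'\in[0,L]$. Expanding $E'=G'(p'+g'/G')^TAp'$ by (2.3), and then substituting for $\tilde B$ from (2.18), we get

$$\begin{aligned}E'&=\rho\big[\rho\tilde B-(1+2\rho e)\tilde h+e(1+\rho e)R\big]\\&=\rho^2E+\rho\big[-\gamma\tilde h+\rho e(h-\tilde h)+e(1+\rho e)R\big]+O(\sqrt F).\end{aligned}$$

By (2.4) and (2.19),

$$|E'-\rho^2E|\le CL(\rho\gamma\sqrt J+\gamma)+K\sqrt F.\tag{2.20}$$

Thus $J$ satisfies (2.12), and hence an inequality of the form (2.8). For a suitable $C$, both $T_k=V_k$ and $T_k=J_k$ therefore obey

$$(T_{k+1}-C)_+\le(1-\gamma_k)(T_k-C)_++K\sqrt{F_k}.$$

In case (a), we have $V_1\le2$, $J_1=1$, and $\sum K\sqrt{F_k}\le1$. In case (b), the conditions $\sum\gamma_k=\infty$ and $\sum\sqrt{F_k}<\infty$ give $(T_k-C)_+\to0$. In either case, after enlarging $C$, we have $V_k,J_k\le C$ for $k\ge k_1$.

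Now $U_k\le2V_k$ and $G_k=B_k/\omega_k$ give the remaining parts of (2.15). Estimates (2.16) and (2.17) follow from (2.18)–(2.20). □

**Lemma 2.8.** *Under the hypotheses of Lemma 2.7, let $i\ge k_1$ and $F_{i+N}\ge F_i/2$. Then*

$$N^2\le C\kappa(1+\Gamma),\qquad\Gamma=\sum_{k=i}^{i+N-1}\gamma_k.\tag{2.21}$$

*Proof.* For $i\le k\le i+N$, both $\|p_k\|^2$ and $1/G_k$ are at most $C/(mF_i)$. By (2.3) and (2.4), for $i\le k<i+N$,

$$\frac1{G_{k+1}}\le\|p_{k+1}\|^2-\|p_k\|^2+\frac{C\gamma_k}{mF_i}.$$

Also $1/G_i\le\|p_i\|^2$, because $g_i^Tp_i=-1$. Summing these inequalities, and separately the last inequality of (2.15), gives

$$\sum_{k=i}^{i+N-1}\frac1{G_k}\le\frac{C(1+\Gamma)}{mF_i},\qquad\sum_{k=i}^{i+N-1}G_k\le CLF_i.$$

The product of the two sums is at least $N^2$ by the Cauchy–Schwarz inequality. □

**Theorem 2.9.** *Consider Algorithm 2.1 under H 2.1, H 2.2, and (a) or (b). For $N\ge1$, put $\eta_N=\frac1N\sum_{k=k_1}^{k_1+N-1}|e_k|$. Then*

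$$f(x_{k_1+N})-f^*\le2\,(f(x_{k_1})-f^*)\exp\Big(-\frac{cN}{\sqrt\kappa+\kappa\eta_N^{1/3}}\Big),\tag{2.22}$$

*where $c>0$ depends only on $\delta,\sigma,\mu$. For a quadratic whose Hessian has spectrum in $[m,L]$, this holds from every starting point with $k_1=1$.*

*Proof.* First consider a stretch of $\ell\ge1$ steps starting at $i\ge k_1$, with $F_{i+\ell}\ge F_i/2$. Let $S$ be the sum of $|e_k|$ over these steps, and let $Q$ be the number of restarts in $\{i+1,\dots,i+\ell\}$.

Let $u<v$ be consecutive restarts in this set, and put $S_{uv}=\sum_{k=u}^{v-1}|e_k|$. We have $E_u=0$, and $\gamma_k\le\mu|e_k|$ for $u\le k\le v-2$. The restart at $v$ means that $G_v<|g_v^Tg_{v-1}|$. Thus (2.14)–(2.17) give

$$\delta(1-\sigma)\frac{mF_v}{D_{v-1}}\le\omega_{v-1}G_v\le CLS_{uv}+K\sqrt{F_{k_1}}.$$

Since $D_{v-1}\le F_i/2\le F_v$, the left side is at least $\delta(1-\sigma)m$. We may assume that the last term is at most half this number, and absorb it. This yields

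$$1\le C\big(\kappa S_{uv}D_{v-1}/F_i\big)^{1/2}.\tag{2.23}$$

In other words, a restart caused by small errors must follow a large decrease of $f$.

Sum (2.23) over consecutive pairs of restarts. Since $\sum S_{uv}\le S$ and $\sum D_{v-1}\le F_i$, the Cauchy–Schwarz inequality gives $Q\le1+C\sqrt{\kappa S}$.

Lemma 2.8 with $\Gamma\le\ell$ gives $\ell\le C\kappa$. Hence $S\le C\kappa$, and

$$\Gamma\le\mu S+Q\le1+C\sqrt{\kappa S}.$$

A second use of Lemma 2.8 gives

$$\ell+1\le C\big(\sqrt\kappa+\kappa^{3/4}S^{1/4}\big).\tag{2.24}$$

This also holds for $\ell=0$.

Now divide the $N$ steps into $P$ consecutive blocks. End a block as soon as $F$ falls below half its value at the start of the block, or when the $N$ steps are exhausted. Then $F_{k_1+N}\le2^{1-P}F_{k_1}$. Apply (2.24) to each block without its last step, and sum using Hölder's inequality:

$$N\le C\big(P\sqrt\kappa+(\kappa P)^{3/4}(N\eta_N)^{1/4}\big).$$

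One of the two terms accounts for at least $N/2$. In either case $P\ge cN/(\sqrt\kappa+\kappa\eta_N^{1/3})$, which proves (2.22).

For a strictly convex quadratic, Corollary 2.6 applies. Multiplying all vectors $x_k-x^*$ by one positive number gives another run with the same errors $e_k$ and the same ratios $F_k/F_1$. A small multiplier puts this run in case (a). □

Every run satisfying H 2.1 and H 2.2 eventually obeys (2.22), unless its errors are summable and it has only finitely many restarts. For such runs outside case (a), we claim only Theorem 2.5.

## 3. Generalization of the Mixed Method and Its Rate

Yang and Cao also consider a damped parameter. We allow, in addition, any restart threshold:

$$\beta_k^{**}=\begin{cases}\lambda\beta_k^{\rm new},&\text{if }\nu\|g_k\|^2\ge|g_k^Tg_{k-1}|,\\0,&\text{otherwise,}\end{cases}\qquad0<\lambda\le1,\quad\nu>0.\tag{3.1}$$

**Algorithm 3.1.** Run Algorithm 2.1 with $\beta^{**}_{k+1}$ in Step 4.

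**Theorem 3.2.** *Under H 2.1 and H 2.2, the conclusions of Theorem 2.5 hold for Algorithm 3.1. In case (a) or (b), estimate (2.22) holds with $\eta_N+1-\lambda$ in place of $\eta_N$. The constant $c$ and the neighborhood in (a) may depend on $\nu$, but not on $\lambda$. If $\lambda<1$, then (b) always holds.*

*Proof.* Condition (2.2) holds, so all results up to Lemma 2.8 apply. When $|e_k|\le1$ and $k+1$ is not a restart, (2.5) gives

$$\gamma_k\le\frac{2(1-\lambda)+\mu|e_k|}{1-\sigma}\le C\varepsilon_k,\qquad\varepsilon_k=|e_k|+1-\lambda\le2.$$

At a restart $v$ we have $G_v<\nu^{-1}|g_v^Tg_{v-1}|$. The proof of Theorem 2.9 therefore applies with $S$ and $S_{uv}$ defined as sums of $\varepsilon_k$.

Finally, if $\lambda<1$, then (2.5) gives $\gamma_k\ge(1-\lambda)(1-\sigma)\rho_k$ at every step. Since $\rho_k=1-\gamma_k$, the numbers $\gamma_k$ are bounded away from zero. □

**Theorem 3.3.** *Let $\beta_k$ be any parameters satisfying (2.2), and use Wolfe steps. Under H 2.1 and H 2.2, the conclusions of Theorem 2.5 hold. In case (a) or (b),*

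$$F_{k_1+N}\le2F_{k_1}\exp\Big(-\frac{cN}{\sqrt\kappa+\kappa\bar\gamma_N}\Big),\qquad\bar\gamma_N=\frac1N\sum_{k=k_1}^{k_1+N-1}\gamma_k\le1.\tag{3.2}$$

*If $\beta_k=\beta_k^{\rm new}$ for all $k$, then $\bar\gamma_N$ may be replaced by $\eta_N$.*

*Proof.* Theorem 2.5 used only (2.2). For the rate, take the blocks from the proof of Theorem 2.9. Lemma 2.8 and the Cauchy–Schwarz inequality give

$$N\le C\big(P\sqrt\kappa+\sqrt{\kappa PN\bar\gamma_N}\big).$$

Hence $P\ge cN/(\sqrt\kappa+\kappa\bar\gamma_N)$, which proves (3.2). The last assertion follows from $\gamma_k\le\mu|e_k|$. □

## 4. Worst-Case Examples

We now show that the order in Theorem 2.9 is attained. The main example is a periodic orbit of the kind studied by Forsythe [18] for exact restarted iterations. Here each restart is triggered by one small search error. The vector $v$ below represents a Christoffel kernel polynomial [19]. Part (ii) is the classical sharpness of the Chebyshev bound [20], included for completeness.

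**Theorem 4.1.** *Let $\delta<1/2$, $\mu>0$, $\kappa\ge51$, and $0\le\eta\le1$. Consider the inequality*

$$F_{N+1}\ge F_1\exp\Big(-\frac{CN}{\sqrt\kappa+\kappa\eta^{1/3}}\Big).\tag{4.1}$$

*(i) If $\eta\ge\kappa^{-3/2}$, there are a strictly convex quadratic in dimension $n\le C\sqrt\kappa$, with condition number at most $\kappa$, and a run of Algorithm 2.1 such that $\frac1N\sum_{k\le N}|e_k|\le\eta$ for all $N$ and (4.1) holds for all $N\ge n$.*

*(ii) If $\eta<\kappa^{-3/2}$, then for each $N$ there are a strictly convex quadratic in dimension $N+1$, with condition number at most $\kappa$, and a run whose first $N$ searches are exact and which satisfies (4.1).*

*Proof.* (i) Take the least integer $n\ge6$ with $2/n^2\le1-2\delta$ and $3/n^3\le\eta$. Then $n\le C\eta^{-1/3}\le C\sqrt\kappa$. Put $j=n-1$ and $m=10/(\kappa-1)\le1/5$.

*The quadratic.* Define

$$w_1=w_n=n^2,\qquad w_2=w_{n-1}=1,\qquad w_i=n\quad(3\le i\le n-2),$$

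$$b_1=b_{n-1}=4,\qquad b_2=b_{n-2}=1,\qquad b_i=n\quad(3\le i\le n-3).$$

Let $f(x)=\frac12x^TAx$, where $A$ is the symmetric matrix given by

$$\zeta^TA\zeta=m\|\zeta\|^2+\sum_{i=1}^{n-1}b_i\Big(\frac{\zeta_i}{\sqrt{w_i}}-\frac{\zeta_{i+1}}{\sqrt{w_{i+1}}}\Big)^2.$$

With $b_0=b_n=0$, we have $(b_{i-1}+b_i)/w_i\le5$. Hence the spectrum of $A$ lies in $[m,m+10]=[m,\kappa m]$. The matrix is tridiagonal with negative entries next to the diagonal, and it commutes with the reversal $\Pi$ of the coordinates. We will use

$$t:=-A_{jn}=4/n,\qquad A_{jj}=5+m,\qquad A_{nn}=m+4/n^2<1/3.$$

*Two auxiliary vectors.* Define $\psi,\chi\in\mathbb R^n$ by $\psi_1=\chi_1=1$ and

$$(A\psi)_i=0,\qquad((A+I)\chi)_i=0\qquad(i<n).$$

Writing $\psi_i=\sqrt{w_i}\,Y_i/n$, we get $Y_1=1$ and

$$b_i(Y_{i+1}-Y_i)=m\sum_{l\le i}w_lY_l.$$

Thus $Y_i$ is positive and increasing. The same argument with $m+1$ in place of $m$ shows that $\chi$ is positive. Since $\sum_{l<n}w_l\le2n^2$, we have $Y_{i+1}\le(1+2mn^2/b_i)Y_i$. Since also $\sum_{i=1}^{n-1}1/b_i\le7/2$,

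$$\psi_n\le\exp(7mn^2),\qquad\psi_n/\psi_j\ge n.\tag{4.2}$$

Let $u_1,\dots,u_n$ be the coordinate vectors, and put

$$v=\chi-\chi_nu_n,\qquad Z=\psi^Tv>0,\qquad\theta=\frac{\chi_n\psi_j}{\chi_j\psi_n}.$$

Then

$$(A+I)v=t\chi_nu_j-t\chi_ju_n.\tag{4.3}$$

Take the inner product with $\psi$ and use $\psi^TAv=0$. This gives $Z=t\chi_j\psi_n(\theta-1)$, so $\theta>1$. Row $j$ of the equation for $\chi$ gives $t\chi_n\le(6+m)\chi_j$. Together with (4.2), this yields

$$1<\theta\le(6+m)/4\le1.55.\tag{4.4}$$

*The first cycle.* Put $M=(A+I)^{1/2}$ and choose $x_1$ so that $g_1=Mu_1$. The Krylov spaces of $g_1$ are $\mathcal K_i=M\operatorname{span}\{u_1,\dots,u_i\}$. For $i\le n$,

$$g_1+A\mathcal K_{i-1}=\{M\zeta:\ \zeta\in\operatorname{span}\{u_1,\dots,u_i\},\ \psi^T\zeta=1\}.\tag{4.5}$$

Indeed, the left side is contained in the right because $\psi^TAu_l=0$ for $l<n$, and both have dimension $i-1$.

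Take exact steps for $k<j$. They satisfy (1.4) because $\delta<1/2$. With exact steps, consecutive gradients are orthogonal and $\beta_k^{\rm new}=\beta_k^{\rm FR}$, so the algorithm is the linear conjugate gradient method. Therefore $g_j$ is the unique vector of $g_1+A\mathcal K_{j-1}$ orthogonal to $\mathcal K_{j-1}$. By (4.3) and (4.5),

$$g_j=Mv/Z.$$

The vectors of $g_1+A\mathcal K_j$ orthogonal to $\mathcal K_{j-1}$ form a line, since $A$ is positive definite. This line contains $g_j$ and the gradient $g^\circ$ that an exact $j$th step would produce, and $g^\circ\perp g_j$. By (4.5) and tridiagonality, it also contains $\hat g=Mu_n/\psi_n$. Hence

$$\hat g=(1+e)g^\circ-eg_j$$

for some number $e$. From (4.3),

$$\|g_j\|^2=\frac{t\chi_j\chi_n}{Z^2},\qquad\hat g^Tg_j=-\frac{t\chi_j}{Z\psi_n}=-\frac1{(\theta-1)\psi_n^2},\qquad\|\hat g\|^2=\frac{1+A_{nn}}{\psi_n^2}.\tag{4.6}$$

By (4.2) and (4.4), it follows that

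$$e=-\frac{\hat g^Tg_j}{\|g_j\|^2}=\frac Z{\psi_n\chi_n}=t\,\frac{\psi_j}{\psi_n}\,\frac{\theta-1}\theta\in\Big(0,\frac2{n^2}\Big].$$

At iteration $j$, take $1+e$ times the exact step. This is a Wolfe step because $0<e\le1-2\delta$. It gives $e_j=e$ and $g_n=\hat g$.

Since $(\theta-1)(1+A_{nn})\le0.55\cdot\frac43<1$, formula (4.6) gives $|g_n^Tg_j|>\|g_n\|^2$. Hence the algorithm restarts at $n$.

*Repetition.* The matrix $\Pi$ commutes with $A$ and $M$. Hence $g_n=\Pi g_1/\psi_n$ and $x_n=\Pi x_1/\psi_n$. The algorithm is invariant under this reflection and scaling, so the cycle can be repeated indefinitely.

Only the last search of each cycle is inexact. Every initial segment therefore has mean error at most $2/(n^2j)\le3/n^3\le\eta$. For $N\ge n$, monotonicity and (4.2) give

$$F_{N+1}\ge\psi_n^{-2\lceil N/j\rceil}F_1\ge F_1\exp(-CnN/\kappa)\ge F_1\exp\Big(-\frac{CN}{\kappa\eta^{1/3}}\Big).$$

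Since $\kappa\eta^{1/3}\ge\sqrt\kappa$, this proves (4.1).

(ii) Let $T$ be the Chebyshev polynomial of degree $N$ for $[1,\kappa]$. Let $\tau_0<\dots<\tau_N$ be its extremal points, and put $\pi(\tau)=\prod_i(\tau-\tau_i)$. Take $A=\operatorname{diag}(\tau_i)$, and let $g_1$ have components $|\pi'(\tau_i)|^{-1/2}$.

The values $T(\tau_i)=\pm1$ alternate, and $\sum_iq(\tau_i)/\pi'(\tau_i)=0$ for every polynomial $q$ of degree less than $N$. Hence $T(A)g_1$ is orthogonal to the $N$th Krylov space. After $N$ exact steps we have $g_{N+1}=T(A)g_1/T(0)$, so

$$F_{N+1}=\frac{F_1}{T(0)^2}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2N}F_1.$$

Since $\kappa\eta^{1/3}<\sqrt\kappa$, this proves (4.1). Small nonzero errors in the later searches continue the run without termination. □

Theorems 2.9, 3.3, and 4.1 give the following worst-case numbers of iterations per digit, in case (a) and for $\delta<1/2$.

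| Mean error $\eta$ | Algorithm 2.1 | $\beta_k^{\rm new}$ without the restart test |
|---|---|---|
| $\kappa^{-3/2}$ | $\Theta(\kappa^{1/2})$ | $O(\kappa^{1/2})$ |
| $\kappa^{-1}$ | $\Theta(\kappa^{2/3})$ | $O(\kappa^{1/2})$ |
| $\kappa^{-1/2}$ | $\Theta(\kappa^{5/6})$ | $O(\kappa^{1/2})$ |
| $1$ | $\Theta(\kappa)$ | $O(\kappa)$ |

The sharpness proved here concerns the mean error. Under the stronger requirement that $|e_k|\le\eta$ for every $k$, the upper bound still holds. The example with $n$ of order $\eta^{-1/2}$ then gives only a lower bound of order $\kappa\eta^{1/2}$, and we do not determine the best exponent for that requirement.
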